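# PESSIMISTIC OFFLINE CONTROL OF NONLINEAR REGULATORS WITH UNKNOWN SMOOTH NOISE: A SQUARE-ROOT LAW IN THE STATE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for model-based offline reinforcement learning (RL) usually pass through an estimate of the transition law that is accurate in total variation. In continuous control, this makes the sample size at least linear in the state dimension $D$, and far larger when the noise law is unknown. We show that control is much cheaper. We study regulators $s'=W\varphi(s,a)+\xi$ with $d$ known features and finitely many actions. The noise law is unknown, but it is centered, satisfies a Poincaré inequality, and has a log-density with bounded Hessian. Fix the discount factor, the number of actions and the condition number of the noise. We prove that the minimax number of i.i.d. transitions needed to come within $\varepsilon$ of every policy with feature concentrability at most $C$ is
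$$\tilde\Theta\big(Cd/\varepsilon^2+Cd\sqrt D/\varepsilon\big).$$
Estimating the transition law of the same systems to a small constant accuracy takes $\exp(\Omega(\sqrt{D/\log D}))$ samples. If the noise is known and has independent, strongly log-concave coordinates of smoothness $k\ge2$, then $\sqrt D$ is replaced by $D^{1/k}$, again with a matching lower bound. The results concern sample size, and our planning step is not polynomial time.

## 1 INTRODUCTION

Offline RL looks for a good policy in a fixed log of transitions. A log rarely covers every policy, so the accepted goal is to compete with those that it does cover. Model-based methods do this by fitting the dynamics and planning pessimistically in the fitted model (Yu et al., 2020; Kidambi et al., 2020).

The theory of these methods reduces control to model estimation. Uehara & Sun (2022) optimize against the worst model in a total variation (TV) ball. The actor-critic method PeMACO (Anonymous), which is our starting point, makes the reduction modular. Its statistical error is proportional to a TV estimation error $\varepsilon_{est}$, which is left to supervised learning. Its worked example is the kernelized nonlinear regulator (KNR), $s'=W\varphi(s,a)+\xi$ with isotropic Gaussian noise in $\mathbb R^D$, and the resulting bound needs a sample size at least linear in $D$. Real disturbances are seldom Gaussian, and their law is seldom known. This raises a question: *how much data does offline control need when the noise law is unknown, and must it pay for learning the model?*

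We answer it for smooth additive noise. Our algorithm, the pessimistic residual bootstrap (PeRB), fits $W$ by least squares, uses held-out residuals as noise, and penalizes inputs of high leverage. With about $d\sqrt D$ samples, the predicted next state is typically off by about $D^{1/4}$ noise standard deviations. We show that an error of this kind can still have little effect on the expectation of any fixed value function.

Our contributions are the following. Tightness is meant up to logarithms, for a fixed discount factor, a fixed finite action set and fixed smoothness constants.

1. For unknown centered noise with a Poincaré inequality and a bounded log-density Hessian, PeRB has suboptimality $\tilde O(\sqrt{Cd/n}+Cd\sqrt D/n)$ (Theorem 1). The noise coordinates may be dependent. In the same class, no estimator makes $\varepsilon_{est}$ small with polynomially many samples (Proposition 1).
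2. This rate is tight in $C$, $d$, $D$ and $n$, even if the noise law is revealed (Theorem 2). If only the Fisher information is bounded, nearly $D$ samples are necessary (Proposition 2).
3. For known, strongly log-concave product noise of integer smoothness $k\ge2$, the tight rate has $D^{1/k}$ in place of $\sqrt D$ (Theorems 2 and 3).

## 2 RELATED WORK

**Model-based offline RL:** Kakade et al. (2020) study KNRs online. Chang et al. (2021) and Uehara & Sun (2022) treat them under partial coverage. These bounds assume Gaussian noise and need a sample size at least linear in $D$. The general results of Hong et al. (2024) and Wang et al. (2024) depend on the model estimation error or on the entropy of the model class, so Proposition 1 limits what they can give here. Planning with fewer samples than model parameters is well understood in tabular MDPs (Agarwal et al., 2020). Wan et al. (2024) allow an unknown noise law with finite support when the system function is known. Our backward recursion is the pessimistic value iteration of Jin et al. (2021), and we use the change of measure to uniform actions from Kearns et al. (1999).

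**Residual methods and smooth functionals:** Resampling residuals is due to Efron (1979). Duan (1983) used residuals to estimate nonlinear conditional expectations, and Kannan et al. (2022) use them in stochastic optimization. Our one-step problem is to estimate a smooth function of a high-dimensional mean. Koltchinskii & Zhilova (2021a;b) study this problem under Gaussian and Poincaré noise. When only operator norms of derivatives are bounded, it requires order $D$ samples. We use the stronger smoothness of functions that are convolutions with the noise. For exactly Gaussian regression, the response distribution has an unbiased estimator at points of small leverage (O'Reilly, 1975), and Section 6 is an approximate version of this idea.

**Square-root phenomena:** A $\sqrt D$ threshold also occurs in sample amplification (Axelrod et al., 2020) and for the Metropolis-adjusted Langevin algorithm (Chewi et al., 2021). The latter paper uses a Gaussian with a cosine ripple as a hard instance for one sampler. We use a similar noise law, and combine it with lattice smoothing (Micciancio & Regev, 2007) and a parity construction to obtain a bound against all learners.

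## 3 PRELIMINARIES

**Regulators and offline RL:** The state space is $\mathbb R^D$ and the action set $\mathcal A$ is finite. We write $x=(s,a)$. The reward $r(x)\in[0,1]$ and the feature map $\varphi(x)\in\mathbb R^d$ are known and measurable. The true kernel $P$ is
$$s'=W\varphi(x)+\xi,\qquad \xi\sim\nu,$$
with $W$ and $\nu$ unknown. We assume no norm bound on $W$ or $\varphi$. The initial distribution is $\mu_0$, the discount factor is $\gamma$, and $H=1/(1-\gamma)$. Policies may depend on the history. A policy $\pi$ has value $V^\pi=\mathbb E_\pi\sum_t\gamma^tr(x_t)$ and normalized discounted occupancy $d^\pi$. The offline distribution is $\rho$. We write $u\wedge v=\min\{u,v\}$ and $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

**Partial coverage:** We measure coverage through the features.

**Definition 1 (Feature concentrability).** $C_\pi$ is the least $C$ such that
$$\mathbb E_{d^\pi}[1\wedge(v\cdot\varphi)^2]\le C\,\mathbb E_\rho[1\wedge(v\cdot\varphi)^2]\quad\text{for all }v\in\mathbb R^d.$$

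This is at most the density ratio $\|d^\pi/\rho\|_\infty$. Appendix C compares it with the TV-based coefficient used for PeMACO.

## 4 PERB: PESSIMISTIC RESIDUAL BOOTSTRAP FOR OFFLINE RL

### 4.1 OVERVIEW OF PERB

PeRB builds a finitely supported kernel for each time step from fresh data. It does not minimize over models. The only thing it knows about the noise is the number $\kappa$ below.

**Assumption 1 (Smooth noise).** *The law $\nu$ has mean zero and density $e^{-U}$, with $U\in C^2$ and $\|\nabla^2U\|_{\rm op}\le L$ everywhere. It satisfies $\mathrm{Var}_\nu f\le\sigma^2\mathbb E_\nu\|\nabla f\|^2$ for all Lipschitz $f$. The learner knows some $\kappa\ge\max\{1,L\sigma^2\}$.*

Every centered law with $\alpha I\preceq\nabla^2U\preceq\kappa\alpha I$ qualifies, but log-concavity is not required. Our arguments are invariant under invertible linear maps of the state, so the assumption need only hold in some unknown coordinate system.

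**Algorithm 1: PeRB**

Set $T=\lceil H\log n\rceil$, $m=\lfloor n/(2T)\rfloor$ and $p=T\log|\mathcal A|+\log(12n^2/\delta)$. Take disjoint folds $F_t,G_t$ of $m$ transitions each, for $0\le t<T$. Put $\varphi_i=\varphi(x_i)$ and $\hat V_T=0$. For $t=T-1,\dots,0$:

1. *Regression.* Let $\Lambda_t=\sum_{i\in F_t}\varphi_i\varphi_i^\top$ and $\hat W_t=\sum_{i\in F_t}s_i'\varphi_i^\top\Lambda_t^+$. The leverage is $h_t(x)=\varphi(x)^\top\Lambda_t^+\varphi(x)$ if $\varphi(x)\in\mathrm{range}\,\Lambda_t$, and $\infty$ otherwise.
2. *Bootstrap.* Keep the $\lceil m/2\rceil$ indices $i\in G_t$ of smallest leverage, and let $\bar h_t$ be the largest leverage kept. Let $\hat P_t(\cdot|x)$ be the empirical law of $s_i'+\hat W_t(\varphi(x)-\varphi_i)$ over these indices.
3. *Penalty.* With $\ell_t(x)=h_t(x)+\bar h_t+1/m$, set $b_t=2p\sqrt{\kappa\ell_t}+\kappa\sqrt D\,\ell_t$.
4. *Backup.* Set $\hat Q_t=(1-\gamma)r+\gamma(\hat P_t\hat V_{t+1}-b_t)_+$ and $\hat V_t(s)=\max_a\hat Q_t(s,a)$.

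Return the policy $\hat\pi$ that is greedy for $\hat Q_t$ at each time $t<T$ and arbitrary afterwards.

### 4.2 MORE DETAILS ON THE PENALTY

At leverage $\theta$, the prediction error is a weighted sum of noise vectors, with length about $\sigma\sqrt{\theta D}$. A TV analysis pays for this length. The next lemma shows that a fixed value function suffers only a bias of order $\theta\sqrt D$ and a fluctuation of order $\sqrt\theta$.

**Lemma 1.** *Under Assumption 1, let $V:\mathbb R^D\to[0,1]$ be measurable and $f(z)=\mathbb EV(z+\xi)$. Let $Z=\sum_ic_i\xi_i$ with fixed scalars $c_i$ and independent $\xi_i\sim\nu$, and put $\theta=\sum_ic_i^2$. For all $z$ and $p>0$,*
$$|\mathbb Ef(z+Z)-f(z)|\le\tfrac12\kappa\theta\sqrt D,\qquad \Pr\Big(|f(z+Z)-\mathbb Ef(z+Z)|>\tfrac p2\sqrt{\kappa\theta}\Big)\le6e^{-p}.$$

The reason is that an operator-norm bound on $\nabla^2U$ gives a dimension-free *Frobenius*-norm bound on $\nabla^2f$, however rough $V$ is.

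## 5 THEORETICAL GUARANTEES FOR PERB

All proofs are in the appendices.

**Assumption 2 (Data generation).** *The $n\ge2$ transitions $(x_i,s_i')$ are i.i.d., with $x_i\sim\rho$ and $s_i'\sim P(\cdot|x_i)$.*

For a comparator $\pi^\dagger$ with $C_{\pi^\dagger}<\infty$ and for $\delta\in(0,1)$, define the effective sample size
$$N=\frac{n}{(1+C_{\pi^\dagger})\,d\,T\,g},\qquad g=\lceil\log(3T/\delta)\rceil.$$

**Theorem 1.** *There is a universal constant $c$ such that, under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$V^{\pi^\dagger}-V^{\hat\pi}\le cH^2\Big(\underbrace{p\sqrt{\kappa/N}}_{\text{fluctuation}}+\underbrace{\kappa\sqrt D/N}_{\text{bias}}\Big).$$

For $|\mathcal A|\ge2$, accuracy $\varepsilon$ is therefore reached with
$$n=\tilde O\Big(\kappa(1+C_{\pi^\dagger})\,d\,\Big[\frac{H^7\log^2|\mathcal A|}{\varepsilon^2}+\frac{H^3\sqrt D}{\varepsilon}\Big]\Big).$$
The $\varepsilon^{-2}$ term has no polynomial dependence on $D$. Learning the model is far more expensive.

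**Proposition 1.** *There is a universal $c>0$ with the following property for large $D$. For every estimator $\hat\nu$ based on $n\le\exp(c\sqrt{D/\log D})$ independent noise vectors, some $\nu$ satisfying Assumption 1 with $\kappa=3$ has $\Pr(\mathrm{TV}(\hat\nu,\nu)>c)\ge1/2$.*

So at these sample sizes $\varepsilon_{est}$ stays above a constant in the worst case, even if $W=0$ is known.

We state the lower bound for a scale of smaller noise classes. For an integer $k\ge2$ and $B\ge2$, let $\mathcal P_{k,B}$ consist of the products of $D$ centered densities $e^{-U_j}$ on $\mathbb R$ with
$$U_j\in C^k,\qquad 1/B\le U_j''\le B,\qquad |U_j^{(i)}|\le B\quad(3\le i\le k).$$

**Theorem 2.** *For each integer $k\ge2$ there are $c_k,D_k>0$ such that the following holds. Let $D\ge D_k$, $d\ge2$, $|\mathcal A|\ge2$, $\gamma\ge1/2$, $C\ge3$ and $n\ge2$. There exist $\varphi,r,\mu_0$, a behavior policy with occupancy $\rho$, and $\nu\in\mathcal P_{k,2}$ satisfying Assumption 1 with $\kappa=3$, such that every policy has $C_\pi\le C$. For every learner that knows all of these except $W$ and $\rho$, some $W$ with entries in $[-1,1]$ gives*
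$$\mathbb E\big[\sup_\pi V^\pi-V^{\hat\pi}\big]\ge c_k\min\Big\{1,\ \sqrt{\frac{Cd}n}+\frac{Cd\,D^{1/k}}{n\log D}\Big\}.$$

Define the minimax risk as the infimum over learners of the worst-case value of $\mathbb E[\sup_{\pi:C_\pi\le C}V^\pi-V^{\hat\pi}]$. Theorem 1 with $\delta=1/n$ and Theorem 2 with $k=2$ give the square-root law.

**Corollary 1.** *Fix $\gamma\ge1/2$, $|\mathcal A|\ge2$ and $\kappa\ge3$. For $C\ge3$, $d\ge2$ and $D\ge D_2$, the minimax risk under Assumptions 1 and 2 is*
$$\min\big\{1,\ \sqrt{Cd/n}+Cd\sqrt D/n\big\}$$
*up to factors polylogarithmic in $n$ and $D$.*

The second derivative in Assumption 1 is needed for the square root.

**Proposition 2.** *Let $\gamma\ge1/2$, $|\mathcal A|\ge2$ and $D$ be large. There is a known centered product noise with Poincaré constant at most $3$ and Fisher information $\mathbb E\nabla U\nabla U^\top\preceq3I$ for which the following holds. On a family of regulators with $d=\lceil\log D\rceil$ and $C_\pi\le d^2+1$ for all $\pi$, every learner with $n\le D/(4\log D)$ has worst-case expected suboptimality at least a universal positive constant.*

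## 6 A REFINEMENT FOR SMOOTHER KNOWN NOISE

The bias of PeRB arises because prediction error is added on top of a full noise vector. If $\nu$ is known, then so is the law of that error, and we can subtract it approximately.

**Lemma 2.** *There are $\theta_0,K>0$, depending only on $k$ and $B$, with the following property. Let $\nu_1$ be a coordinate law of a member of $\mathcal P_{k,B}$. Let $Z=\sum_ic_i\xi_i$ with independent $\xi_i\sim\nu_1$ and $\theta=\sum_ic_i^2\le\theta_0$. There is an explicit density $q$, determined by $\nu_1$ and $(c_i)$, with Fisher information at most $K$ and*
$$\mathrm{Hel}^2(q*\mathrm{law}(Z),\nu_1)\le K\theta^k.$$

We modify steps 2 and 3 of Algorithm 1. If $h_t(x)\le\theta_0$, apply Lemma 2 in each coordinate with $c_i=\varphi_i^\top\Lambda_t^+\varphi(x)$, $i\in F_t$. Let $\hat P_t(\cdot|x)$ be the product of the resulting densities, shifted by $\hat W_t\varphi(x)$. Otherwise let $\hat P_t(\cdot|x)=\nu$. Use the penalty $b_t=K'(p\sqrt{h_t}+D^{1/k}h_t)$ with a sufficiently large $K'=K'(k,B)$.

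**Theorem 3.** *Suppose that $\nu\in\mathcal P_{k,B}$ is known and Assumption 2 holds. With probability at least $1-\delta$, the modified algorithm satisfies*
$$V^{\pi^\dagger}-V^{\hat\pi}\le c_{k,B}H^2\big(p/\sqrt N+D^{1/k}/N\big).$$

By Theorem 2, Corollary 1 therefore holds for known noise in $\mathcal P_{k,B}$, with $k$ and $B$ fixed, $D\ge D_k$, and $D^{1/k}$ in place of $\sqrt D$.

## 7 DISCUSSION

For regulators with smooth unknown noise and finitely many actions, the price of the state dimension is $\sqrt D$, exponentially less than the price of learning the model. Some price is unavoidable even very close to the Gaussian case. In Theorem 2, each coordinate density is within a factor $1\pm O(D^{-1/2})$ of the standard normal density.

The results have several limits.

- We have not optimized the dependence on $H$, $\log|\mathcal A|$ or $\kappa$.
- Evaluating $\hat\pi$ by direct recursion takes a tree of size about $(m|\mathcal A|)^T$.
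- The lower bounds use extrapolation in feature space and matrices whose operator norm grows with $D$. A bounded density ratio or a bounded operator norm might allow a smaller exponent.
- We do not know whether smoothness beyond two derivatives helps when the noise is unknown or has dependent coordinates.

## REFERENCES

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Anonymous. Pessimistic model-based actor-critic for offline reinforcement learning: Theory and algorithms. Manuscript under double-blind review.

B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, 1997.

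J. Chang, M. Uehara, D. Sreenivas, R. Kidambi, and W. Sun. Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*, 2021.

X. Chen, A. Guntuboyina, and Y. Zhang. On Bayes risk lower bounds. *JMLR*, 2016.

S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.

N. Duan. Smearing estimate: A nonparametric retransformation method. *JASA*, 1983.

B. Efron. Bootstrap methods: Another look at the jackknife. *Ann. Statist.*, 1979.

M. Hong, Z. Zhang, Y. Wu, and Y. Xu. MoMA: Model-based mirror ascent for offline reinforcement learning. arXiv:2401.11380, 2024.

Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

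R. Kannan, G. Bayraksan, and J. Luedtke. Data-driven sample average approximation with covariate information. Preprint, 2022.

M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

R. Kidambi, A. Rajeswaran, P. Netrapalli, and T. Joachims. MOReL: Model-based offline reinforcement learning. *NeurIPS*, 2020.

V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021a.

V. Koltchinskii and M. Zhilova. Estimation of smooth functionals of location parameter in Gaussian and Poincaré random shift models. *Sankhya A*, 2021b.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

F. O'Reilly. On a criterion for extrapolation in normal regression. *Ann. Statist.*, 1975.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

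J. Wan, S. Sinclair, D. Shah, and M. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.

Z. Wang, D. Zhou, J. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

T. Yu, G. Thomas, L. Yu, S. Ermon, J. Zou, S. Levine, C. Finn, and T. Ma. MOPO: Model-based offline policy optimization. *NeurIPS*, 2020.

## A PROOF OF THEOREM 1

If $n<2T$, then $N<1$ and the bound is trivial. So assume $m\ge n/(4T)$. By induction, every $\hat V_t$ takes values in $[0,1]$. Define the random set
$$\mathcal B_t=\{x:|\hat P_t\hat V_{t+1}(x)-P\hat V_{t+1}(x)|>b_t(x)\}.$$
We use two lemmas, proved in Appendix B.

**Lemma 3.** *For every fixed $x$ and $t$, $\Pr(x\in\mathcal B_t)\le8me^{-p}$.*

**Lemma 4.** *With probability at least $1-2\delta/3$, $S:=\sum_{t<T}\gamma^t\,\mathbb E_{\pi^\dagger}[1\wedge\ell_t(x_t)]\le cH/N$.*

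**No policy reaches the bad sets often.** Under the true kernel, the law of $x_t$ for any policy is at most $|\mathcal A|^{t+1}$ times its law under uniform actions. The latter does not depend on the data. By Lemma 3 and Fubini's theorem,
$$\mathbb E\sum_{t<T}\Pr\nolimits_{\rm unif}(x_t\in\mathcal B_t)\le4ne^{-p}=\frac{\delta}{3n|\mathcal A|^T}.$$
Markov's inequality gives, with probability at least $1-\delta/3$,
$$\sum_{t<T}\Pr\nolimits_\pi(x_t\in\mathcal B_t)\le1/n\quad\text{for all policies }\pi. \tag{1}$$
This includes the data-dependent policy $\hat\pi$.

**Decomposition.** Let $e_t=P\hat V_{t+1}-(\hat P_t\hat V_{t+1}-b_t)_+$. Then $|e_t|\le1$ everywhere, and $0\le e_t\le1\wedge2b_t$ outside $\mathcal B_t$. Telescoping gives, for every $\pi$,
$$(1-\gamma)\mathbb E_\pi\sum_{t<T}\gamma^tr(x_t)-\mathbb E_{\mu_0}\hat V_0=\sum_{t<T}\gamma^t\,\mathbb E_\pi\big[\hat Q_t(x_t)-\hat V_t(s_t)+\gamma e_t(x_t)\big].$$
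The term $\hat Q_t-\hat V_t$ is nonpositive, and it vanishes under $\hat\pi$. Subtract the identity for $\hat\pi$ from the one for $\pi^\dagger$. Using (1) and $\gamma^T\le1/n$,
$$(1-\gamma)(V^{\pi^\dagger}-V^{\hat\pi})\le\sum_{t<T}\gamma^t\,\mathbb E_{\pi^\dagger}[1\wedge2b_t(x_t)]+\frac3n. \tag{2}$$

**The penalty.** We have $1\wedge2b_t\le4p\sqrt{\kappa(1\wedge\ell_t)}+2\kappa\sqrt D(1\wedge\ell_t)$. By Cauchy–Schwarz, the sum in (2) is at most $4p\sqrt{\kappa HS}+2\kappa\sqrt D\,S$. Lemma 4 completes the proof. ∎

## B PROOF OF LEMMAS IN SECTION A

**Proof of Lemma 3.** Condition on all inputs $x_i$ and on all folds with index greater than $t$. This fixes $V=\hat V_{t+1}$, the kept indices and $\ell=\ell_t(x)$. The noise vectors in $F_t\cup G_t$ remain i.i.d. We may assume $\ell<\infty$.

Let $z=W\varphi(x)$ and let $f$ be as in Lemma 1, so that $PV(x)=f(z)$. The $i$-th bootstrap point equals $z+Z_i+\xi_i$, where
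$$Z_i=\sum_{j\in F_t}\xi_j\,\varphi_j^\top\Lambda_t^+(\varphi(x)-\varphi_i).$$
The squared weights sum to $\|\varphi(x)-\varphi_i\|^2_{\Lambda_t^+}\le2\ell$. By Lemma 1 and a union bound, except with probability $6me^{-p}$, every kept $i$ satisfies
$$|f(z+Z_i)-f(z)|\le p\sqrt{\kappa\ell}+\kappa\sqrt D\,\ell.$$

Given also $F_t$, the variables $V(z+Z_i+\xi_i)$ are independent, with means $f(z+Z_i)$. By Hoeffding's inequality, their average is within $\sqrt{p/m}\le p\sqrt{\kappa\ell}$ of its mean, except with probability $2e^{-p}$. The two errors add up to at most $b_t(x)$. ∎

**Proof of Lemma 4.** We use two facts about the leverage function $h$ of a sample with Gram matrix $\Lambda$.

First,
$$\mathbb E_{d^{\pi^\dagger}}[1\wedge h]\le2C_{\pi^\dagger}\mathbb E_\rho[1\wedge h]. \tag{3}$$
Indeed, a standard normal $G$ has $\mathbb E[1\wedge G^2]>1/2$, so $(1\wedge u)/2\le\mathbb E[1\wedge uG^2]\le1\wedge u$ for $u\ge0$. Average Definition 1 over $v\sim\mathcal N(0,(\Lambda+\lambda I)^{-1})$ and let $\lambda\downarrow0$.

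Second, if the sample consists of $m'$ i.i.d. draws from $\rho$, then
$$\mathbb E\,\mathbb E_\rho[1\wedge h]\le\frac{2d}{m'+1}. \tag{4}$$
To see this, add a fresh point to the sample. Its diagonal entry in the hat matrix is $h/(1+h)\ge(1\wedge h)/2$, read as $1$ if $h=\infty$. The $m'+1$ diagonal entries are exchangeable and sum to at most $d$.

Now take $g$ disjoint groups of size $\lfloor m/g\rfloor$ in each $F_t$. Their leverage functions satisfy $h_{t,j}\ge h_t$ and are identically distributed. The variables
$$S_j=\sum_{t<T}\gamma^t\big(\mathbb E_{\pi^\dagger}[1\wedge h_{t,j}(x_t)]+\mathbb E_\rho[1\wedge h_{t,j}]\big),\qquad 1\le j\le g,$$
are independent. The function $x\mapsto\mathbb E[1\wedge h_{t,j}(x)]$ does not depend on $t$, so (3) and (4) give $\mathbb ES_j\le2H(2C_{\pi^\dagger}+1)dg/m$. By Markov's inequality, $\min_jS_j$ exceeds $e$ times this bound with probability at most $e^{-g}\le\delta/3$.

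At least $m/2$ points of $G_t$ have leverage at least $\bar h_t$. Hence
$$1\wedge\bar h_t\le\frac2m\sum_{i\in G_t}1\wedge h_t(x_i)\le4\,\mathbb E_\rho[1\wedge h_t]+\frac{2g}m.$$
The last step is a Chernoff bound given $F_t$. It fails for some $t$ with probability at most $Te^{-g}\le\delta/3$. Therefore $S\le4\min_jS_j+H(2g+1)/m\le cH/N$. ∎

## C PROOF OF AUXILIARY LEMMAS

We use three standard facts (Bobkov & Ledoux, 1997; Bakry et al., 2014).

- A product of measures with Poincaré constant $\sigma^2$ has Poincaré constant $\sigma^2$.
- Under such a measure, a $1$-Lipschitz $f$ satisfies $\Pr(|f-\mathbb Ef|>p\sigma)\le6e^{-p}$. In particular, all moments are finite.
- If $\nabla^2U\succeq I/B$, then the Poincaré constant is at most $B$, and $1$-Lipschitz functions are sub-Gaussian with variance proxy $B$.

**Lemma 5.** *Under Assumption 1, the function $f$ of Lemma 1 is $C^2$, with $\|\nabla f\|\le\sqrt L/2$ and $\|\nabla^2f\|_F\le L$ everywhere.*

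*Proof.* Since $\nabla U$ grows at most linearly, the density and its first two derivatives are integrable. Hence $f\in C^2$, and
$$\nabla f(z)=\mathbb E[V(z+\xi)\nabla U(\xi)],\qquad\nabla^2f(z)=\mathbb E\big[V(z+\xi)(\nabla U\nabla U^\top-\nabla^2U)(\xi)\big].$$
Taking $V\equiv1$ shows that both weights have mean zero. So we may replace $V$ by $V-1/2$. We also get $\mathbb E\nabla U\nabla U^\top=\mathbb E\nabla^2U\preceq LI$, which gives the gradient bound.

For a vector field $F$ with Jacobian $J_F$, let $\nabla^*F=F\cdot\nabla U-\operatorname{div}F$. Integration by parts gives $\mathbb E[\psi\,\nabla^*F]=\mathbb E[F\cdot\nabla\psi]$. Also $\partial_i\nabla^*F=\nabla^*\partial_iF+(\nabla^2U\,F)_i$. Integrating by parts twice gives the Bochner identity
$$\mathbb E(\nabla^*F)^2=\mathbb E[F^\top\nabla^2U\,F]+\mathbb E\operatorname{tr}(J_F^2)$$
for smooth compactly supported $F$. By cutoff and mollification, it extends to $C^1$ fields with bounded Jacobian.

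Take $F=A\nabla U$ with $A$ symmetric and $\|A\|_F=1$. Then $\nabla^*F=\langle A,\nabla U\nabla U^\top-\nabla^2U\rangle$. The first term on the right is at most $L\,\mathbb E\|A\nabla U\|^2\le L^2$. The second is at most $\mathbb E\|A\nabla^2U\|_F^2\le L^2$. Thus $\langle A,\nabla^2f\rangle\le\frac12\sqrt{2L^2}\le L$. ∎

**Proof of Lemma 1.** By tensorization, $Z$ has Poincaré constant $\theta\sigma^2$. The tail bound follows from concentration and the gradient bound of Lemma 5.

Moreover, $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le\theta\sigma^2D$. For $u\in[0,1]$, Cauchy–Schwarz, the Poincaré inequality and Lemma 5 give
$$|\mathbb E\langle\nabla f(z+uZ),Z\rangle|\le\Big(\sum_j\mathrm{Var}\,\partial_jf(z+uZ)\Big)^{1/2}\sqrt{\theta\sigma^2D}\le uL\theta\sigma^2\sqrt D.$$
Integrating over $u$ gives the bias bound. ∎

**Comparison of coverage coefficients.** PeMACO uses the coefficient $\sup_{P'}\mathbb E_{d^\pi}\mathrm{TV}^2(P',P)/\mathbb E_\rho\mathrm{TV}^2(P',P)$. Suppose that its model class contains every $W'$ with the true noise law. For real $u$,
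$$\tfrac3{20}(1\wedge|u|)\le\mathrm{TV}(\xi,\xi+u\sigma e_1)\le\sqrt\kappa\,(1\wedge|u|).$$
The upper bound follows from Lemma 5. For the lower bound, Chebyshev's inequality shows that the first coordinate of $\xi$ gives mass at least $\frac34/\lceil4/|u|\rceil$ to some interval of length $|u|\sigma$. The two distribution functions therefore differ by at least this much. Taking $W'=W+\sigma e_1v^\top$ shows that $C_\pi$ is at most $45\kappa$ times PeMACO's coefficient.

## D PROOF OF THEOREM 2 AND PROPOSITION 2

**The MDP.** Let $I=\lfloor d/2\rfloor$ and $\alpha\in(0,1/3]$. Choose distinct points $z_{i,l}\in\mathbb R^D$ for $i\le I$ and $l\in\{0,1,2\}$. Give each initial probability $\alpha/I$, and put the remaining mass on one further point. With distinct basis vectors $e_{i,1},e_{i,2}$ of $\mathbb R^d$, set
$$\varphi(z_{i,1},1)=e_{i,1},\qquad\varphi(z_{i,2},1)=e_{i,2},\qquad\varphi(z_{i,0},1)=e_{i,1}+e_{i,2}.$$
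All other features are zero. At the initial points the reward is zero, except that $r(z_{i,0},1)=r_0$. Elsewhere it is a function $R(s)\in[0,1]$.

The initial points are almost surely never revisited, and from time 2 onward the state is pure noise. So only the first action matters. Write $w_{i,l}=We_{i,l}$. At $z_{i,0}$, the advantage of action 1 over any other action is
$$r_0+\gamma\big(\mathbb ER(w_{i,1}+w_{i,2}+\xi)-\mathbb ER(\xi)\big). \tag{5}$$

The behavior policy takes action 1 with probability $3/C$ at $z_{i,1}$ and $z_{i,2}$, and takes action 2 in all other cases. Fix $v$ and put $u_{i,l}=1\wedge|v\cdot e_{i,l}|$. For any policy, the ratio in Definition 1 is at most
$$\frac{\sum_i\big(u_{i,1}^2+u_{i,2}^2+(u_{i,1}+u_{i,2})^2\big)}{(3/C)\sum_i(u_{i,1}^2+u_{i,2}^2)}\le C.$$
The same calculation bounds the TV-based coefficient over all $W'$, because TV is subadditive under shifts.

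A transition from the behavior occupancy can be simulated from one copy of $(s_0,a_0,s_1)$ without knowing $W$. We may therefore give the learner $n$ such copies. It then sees $w_{i,l}+\xi$ a binomial number of times, with mean $3\alpha n/(CI)$. Below, independent uniform signs $\sigma_i$ determine the sign of (5).

**The first term.** Take $\nu=\mathcal N(0,I_D)$, $\alpha=1/3$, $r_0=0$ and $R(s)=\mathbf 1\{s_1>0\}$. Let $w_{i,1}=\sigma_iue_1$ and $w_{i,2}=0$, where $u=1\wedge\sqrt{CI/(4n)}$. Flipping $\sigma_i$ changes the data law by KL divergence $2nu^2/(CI)\le1/2$. By Pinsker's inequality, the learner errs at $z_{i,0}$ with probability at least $1/4$. An error costs at least $\gamma u/3$, so the expected loss is at least $u/72$.

**The second term: noise and reward.** All asymptotics are as $D\to\infty$ with $k$ fixed. Put
$$\omega=D^{1/(2k)},\qquad a=a_kD^{-1/2},\qquad M=\lfloor\omega^2/(4\log D)\rfloor.$$
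The noise coordinates are i.i.d. with density
$$\nu_1(y)=\frac{e^{-y^2/2}}{\sqrt{2\pi}}\cdot\frac{1+a\cos\omega y}{1+ae^{-\omega^2/2}}.$$
For $1\le j\le k$, the $j$-th derivative of $\log(1+a\cos\omega y)$ is $O(a\omega^j)=O(a_k)$. Fix $a_k\in(0,1/2]$ so that these derivatives are at most $1/2$ in absolute value. Then $\nu\in\mathcal P_{k,2}$, and Assumption 1 holds with $\kappa=3$. Also $\mathrm{Hel}^2(\nu_1,\mathcal N(0,1))\le\chi^2(\nu_1\|\mathcal N(0,1))\le a^2$.

Let $X(s)=D^{-1/2}\sum_j\cos\omega s_j$ and $R=(1+\sin X)/2$. Under $\nu_1$ we have $\mathbb E\cos\omega y=a/2+o(1/D)$ and $\mathbb E\cos^2\omega y=1/2+o(1)$. Therefore
$$\mathbb Ee^{\mathrm iX(\xi)}=\Big(1+\frac{\mathrm ia_k/2-1/4+o(1)}D\Big)^D\to e^{\mathrm ia_k/2-1/4}.$$
So $\Delta:=\mathbb ER(\xi)-1/2\ge a_k/10$ for large $D$. Set $r_0=\gamma\Delta$.

**The prior.** For $b=\pm1$, let $\mathcal L_b=\{w:\cos\omega w=b\}$. Let $\lambda_b$ be the law on $\mathcal L_b$ with weights proportional to $e^{-Mw^2/2}$. Independently for each $i$ and each coordinate, draw uniform signs $(b_1,b_2)$ subject to $b_1b_2=\sigma_i$. Then draw that coordinate of $w_{i,l}$ from $\lambda_{b_l}$, independently for $l=1,2$.

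With this choice, $X(w_{i,1}+w_{i,2}+\xi)=\sigma_iX(\xi)$. Hence (5) equals $\sigma_i\gamma\Delta$.

**Indistinguishability.** Poisson summation gives, uniformly in $y$, $b$ and $0<\beta\le M$,
$$\sum_{w\in\mathcal L_b}e^{-\beta(w-y)^2}=\frac{\omega}{2\sqrt{\pi\beta}}\big(1+O(1/D)\big). \tag{6}$$
This is because the $j$-th Fourier term has relative size $e^{-j^2\omega^2/(4\beta)}\le D^{-j^2}$.

Let $Q_b$ be the law of $M$ noisy observations of one scalar $w\sim\lambda_b$. Let $Q_b'$ be the same law with standard normal noise. By convexity and subadditivity, $\mathrm{Hel}^2(Q_b,Q_b')\le Ma^2$.

Under $Q_b'$ the sample mean is sufficient. Its density at $y$ is proportional to
$$e^{-My^2/4}\sum_{w\in\mathcal L_b}e^{-M(w-y/2)^2}.$$
By (6), this is within a factor $1+O(1/D)$ of the $\mathcal N(0,2/M)$ density for both signs. The triangle inequality now gives
$$\mathrm{Hel}^2(Q_+,Q_-)\le\big(2a\sqrt M+O(1/D)\big)^2=O(M/D).$$

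Write $Q_\pm=(1\pm\psi)Q$ with $Q=(Q_++Q_-)/2$. Then
$$\mathbb E_Q\psi^2=\int\frac{(Q_+-Q_-)^2}{2(Q_++Q_-)}\le\mathrm{Hel}^2(Q_+,Q_-).$$
Suppose that $w_{i,1}$ and $w_{i,2}$ are each observed $M$ times. Averaging over $(b_1,b_2)$ cancels the linear terms, so the observations of one coordinate have law $(1+\sigma_i\,\psi\otimes\psi)\,Q\otimes Q$. Over all $D$ coordinates, the $\chi^2$ divergence from $Q^{\otimes2D}$ is
$$\big(1+(\mathbb E_Q\psi^2)^2\big)^D-1\le e^{O(M^2/D)}-1=o(1), \tag{7}$$
since $M\le\sqrt D/(4\log D)$. Thus the laws for $\sigma_i=\pm1$ are $o(1)$ apart in TV.

By (6), $\lambda_b(|w|>1)\le2e^{-M/4}=o(1/D)$. We may therefore condition each $\lambda_b$ on $[-1,1]$, and the TV distance remains at most $1/4$ for large $D$.

**Conclusion.** Take $\alpha=\min\{1/3,\ CIM/(24n)\}$. By Markov's inequality, both observation counts of group $i$ are at most $M$ with probability at least $3/4$. The counts and the other groups carry no information about $\sigma_i$. So the learner errs at $z_{i,0}$ with probability at least $\frac34\cdot\frac38>\frac14$. Its expected loss is at least $\alpha\gamma\Delta/4$, which has the order of $\min\{1,CdD^{1/k}/(n\log D)\}$. Choosing the harder of the two instances proves Theorem 2. ∎

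**Proof of Proposition 2.** Use the same noise and reward with $k=1$, so that $M=\lfloor D/(4\log D)\rfloor\ge n$. The ratio of $\nu_1$ to the normal density varies by a factor of at most $3$, so its Poincaré constant is at most $3$. Since $|U_1'(y)-y|\le1/2$, its Fisher information is at most $(\sqrt{3/2}+1/2)^2<3$.

Use a single group with $d$ columns $w_1,\dots,w_d$. The decision point has initial mass $1/2$, and action 1 there has feature $\sum_le_l$. Each of $d$ other points has mass $1/(2d)$, and action 1 there has feature $e_l$. The behavior policy takes action 1 exactly at these $d$ points. The coverage calculation above gives $C_\pi\le d^2+1$.

In each coordinate, draw uniform signs subject to $\prod_lb_l=\sigma$. The advantage at the decision point is again $\sigma\gamma\Delta$. With $M$ observations per column, one coordinate has law $(1+\sigma\psi^{\otimes d})Q^{\otimes d}$. Now $\mathbb E_Q\psi^2=O(1/\log D)$, so $D(\mathbb E_Q\psi^2)^d\to0$. As in (7), the two signs are $o(1)$ apart in TV. The expected loss is at least $\gamma\Delta/8$. ∎

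## E PROOF OF LEMMA 2 AND THEOREM 3

Constants in this section depend only on $k$ and $B$. Write $\langle y\rangle=1+|y|$ and $\nu_1=e^{-U}$, and take $\theta_0\le1$.

**Proof of Lemma 2.** The variable $Z$ is sub-Gaussian with variance proxy $B\theta$. Since $\mathbb EU'(\xi)=0$ and $U''\le B$, we have $|U'(y)|\lesssim\langle y\rangle$. The derivative bounds and the convexity of $U$ give
$$|\nu_1^{(j)}(y)|\lesssim\langle y\rangle^j\nu_1(y)\quad(j\le k),\qquad\nu_1(y-z)\le\nu_1(y)e^{zU'(y)}. \tag{8}$$

Let $\mu_j=\mathbb E(-Z)^j/j!$. Define $\beta_0=1$, and define $\beta_1,\dots,\beta_{k-1}$ by $\sum_{i\le j}\beta_i\mu_{j-i}=0$ for $1\le j<k$. By induction, $|\beta_j|\lesssim\theta^{j/2}$. Set
$$q_0=\sum_{j<k}\beta_j\nu_1^{(j)}=(1+\psi)\nu_1.$$
This signed density integrates to one. By (8), $|\psi|+|\psi'|\lesssim\sqrt\theta\langle y\rangle^k$.

Expand $\nu_1^{(j)}(y-Z)$ in $Z$, with Taylor remainder of order $k-j$. In $\mathbb Eq_0(y-Z)$, the polynomial terms sum to $\nu_1(y)$ by the choice of the $\beta_j$. By (8) and Cauchy–Schwarz, the remainders give
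$$|\mathbb Eq_0(y-Z)-\nu_1(y)|\lesssim\nu_1(y)\langle y\rangle^k\sum_{j<k}\theta^{j/2}\,\mathbb E\big[|Z|^{k-j}\langle Z\rangle^ke^{|ZU'(y)|}\big]\lesssim\theta^{k/2}\langle y\rangle^ke^{c\theta\langle y\rangle^2}\nu_1(y).$$
Since $\nu_1$ is sub-Gaussian, for small $\theta_0$ we get
$$\int\frac{(\mathbb Eq_0(y-Z)-\nu_1(y))^2}{\nu_1(y)}\,dy\lesssim\theta^k. \tag{9}$$

To obtain a probability density, let $\bar\psi$ be $\psi$ clipped to $[-1/2,1/2]$, and let $q\propto(1+\bar\psi)\nu_1$. Since $|\psi-\bar\psi|\le(2|\psi|)^{2k}$, we have $\|q-q_0\|_1\lesssim\theta^k$. Also $q\le3\nu_1$ and $|(\log q)'|\lesssim\langle y\rangle^k$, so the Fisher information is bounded.

For $u\ge0$, $v>0$ and real $w$,
$$(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/v\}\le2|u-w|+4(w-v)^2/v.$$
Apply this with $u=q*\mathrm{law}(Z)$, $v=\nu_1$ and $w=q_0*\mathrm{law}(Z)$. Integrating and using (9) finishes the proof. ∎

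**Proof of Theorem 3.** Condition as in Lemma 3 and let $\theta=h_t(x)$. If $\theta>\theta_0$ or $D^{1/k}\theta>1$, then $b_t(x)\ge1$ and $x\notin\mathcal B_t$.

Otherwise, let $\eta$ have the product density from Lemma 2, and put $f(z)=\mathbb E\hat V_{t+1}(z+\eta)$. Then $\hat P_t\hat V_{t+1}(x)=f(W\varphi(x)+Z)$, where $Z=\sum_ic_i\xi_i$ has independent coordinates. Subadditivity of $\mathrm{Hel}^2$ over coordinates gives
$$|\mathbb Ef(W\varphi(x)+Z)-P\hat V_{t+1}(x)|\le\sqrt{KD\theta^k}\le\sqrt K\,D^{1/k}\theta.$$

The Fisher information matrix of $\eta$ is diagonal and at most $KI$, so $f$ is $\sqrt K$-Lipschitz. The Poincaré constant of $Z$ is at most $B\theta$. Hence the fluctuation exceeds $p\sqrt{KB\theta}$ with probability at most $6e^{-p}$.

Thus Lemma 3 holds for the modified algorithm, and so does (2). Since $h_t\le\ell_t$, the sum in (2) is at most $2K'(p\sqrt{HS}+D^{1/k}S)$. Lemma 4 completes the proof. ∎

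## F PROOF OF PROPOSITION 1

Let $\mathsf G=\mathcal N(0,I_D)$ and $\tau=c_0(D\log D)^{-1/4}$. With i.i.d. standard normal $\zeta_v$, define
$$Y(y)=2^{-D/2}\sum_{v\in\{\pm1\}^D}\zeta_v\cos(\tau v\cdot y),\qquad d\nu_Y=e^{Y-z_Y}\,d\mathsf G,$$
where $z_Y$ normalizes the density. The law $\nu_Y$ is symmetric, hence centered. The covariance of $Y$ is
$$\mathcal K(y,y')=\tfrac12\prod_j\cos\tau(y_j-y_j')+\tfrac12\prod_j\cos\tau(y_j+y_j').$$

**The prior lies in the class.** For a unit vector $u$, the Gaussian variable $u^\top\nabla^2Y(y)u$ has variance at most $3\tau^4$. It is a trigonometric polynomial of degree one in each $\tau y_j$, so each partial derivative is at most $\tau$ times its sup norm. That norm is therefore at most twice the maximum over a grid of $(7D)^D$ points in one period.

Take a $1/4$-net of $9^D$ unit vectors and apply a union bound. With probability at least $0.99$,
$$\sup_y\|\nabla^2Y(y)\|_{\rm op}=O(\tau^2\sqrt{D\log D})\le1/2,$$
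provided $c_0$ is small. Since $\mathcal K(y,y)\le1$, Markov's inequality gives $\int e^{2|Y|}d\mathsf G\le100$ with probability at least $0.85$.

Our prior is the law of $\nu_Y$ conditioned on both events. Under it, Assumption 1 holds with $\kappa=3$, and
$$|z_Y|\le\log10,\qquad\int e^{z_Y-Y}d\mathsf G\le100,\qquad\mathrm{KL}(\nu_Y\|\mathsf G)\le\log10^4.$$

**TV balls have small prior mass.** For a fixed $f:\mathbb R^D\to[-\infty,\infty)$, let $\Psi_f=\int1\wedge|Y-f|\,d\mathsf G$. Before conditioning, each $Y(y)$ is a centered Gaussian, so
$$\mathbb E\Psi_f\ge\int\mathbb E[1\wedge Y(y)^2]\,d\mathsf G\ge\tfrac12\int\mathcal K(y,y)\,d\mathsf G\ge\tfrac14.$$
As a function of $\zeta$, $\Psi_f$ has Lipschitz constant at most the norm of the linear map $\zeta\mapsto Y\in L^2(\mathsf G)$. The fourth power of that norm is at most
$$\iint\mathcal K^2\,d\mathsf G\,d\mathsf G\le\Big(\frac{1+e^{-4\tau^2}}2\Big)^D\le e^{-\tau^2D}.$$
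Gaussian concentration gives $\Pr(\Psi_f\le1/8)\le\exp(-e^{\tau^2D/2}/128)$.

Fix a probability measure $\mu$, with absolutely continuous part $e^fd\mathsf G$. Suppose that $Y$ satisfies both events and $\mathrm{TV}(\mu,\nu_Y)\le10^{-6}$. Since $1\wedge|u|\le2|1-e^u|$,
$$\int1\wedge|Y-z_Y-f|\,d\nu_Y\le4\cdot10^{-6}.$$
Cauchy–Schwarz then gives $\Psi_{f+z_Y}\le0.02$. Rounding $z_Y$ to a multiple of $1/16$ gives $\Psi_{f+z}\le1/8$ for one of at most $80$ fixed values $z$. So every TV ball of radius $10^{-6}$ has prior mass at most
$$p_0=160\exp(-e^{\tau^2D/2}/128).$$

**Conclusion.** We use Fano's inequality in the following form (Chen et al., 2016). If every ball of a given radius has prior mass at most $p_0$, then any estimator lands within that radius with probability at most $(\mathcal I+\log2)/\log(1/p_0)$. Here $\mathcal I$ is the mutual information between the parameter and the data, and $\mathcal I\le n\log10^4$. For large $D$ and $n\le e^{\tau^2D/4}$, this probability is at most $1/2$. Since $\tau^2D=c_0^2\sqrt{D/\log D}$, the proposition follows. ∎
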